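# An Exact Polynomial-Time Algorithm to Trade Expected Cost for Probability in SSPs under Persistent Goal Priority

Claude

*Autonomous unpublished manuscript*

## Abstract

In Stochastic Shortest Path problems (SSPs) with dead ends, a policy that is optimal for the GUBS criterion keeps a strong promise. After every history it can produce, it still reaches the goal with at least a fixed fraction $\alpha$ of the largest probability available. The known exact algorithm, for exponential utilities, stores a table indexed by accumulated cost, which can be exponentially large. We show that the promise does not require such a table. We impose it as a constraint and minimize the expected cost paid until a goal or dead end is reached, over all randomized history-dependent policies. For SSPs with $n$ states, positive costs and arbitrary cycles, we prove that: (*i*) an optimal randomized policy with at most $n$ memory modes can be computed exactly in polynomial time; (*ii*) $n-2$ modes can be necessary even to come within any prescribed factor of the optimum; and (*iii*) the cost conditioned on reaching the goal can be minimized within a factor $1+\epsilon$, with the promise kept exactly, in time polynomial in the input size, $1/\alpha$ and $1/\epsilon$. Hence every GUBS-optimal policy is matched or beaten, in both goal probability and expected cost, by a policy with $n+1$ modes that keeps the same promise. The algorithm also solves infinite-horizon planning with participation constraints and a common discount factor, exactly and in polynomial time.

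## 1 Introduction

A Stochastic Shortest Path problem (SSP) asks an agent to reach a goal cheaply when its actions have random outcomes (Bertsekas and Tsitsiklis 1991). When dead ends cannot be avoided, low cost and high reliability conflict. The dual criteria (Kolobov, Mausam, and Weld 2012; Teichteil-Königsbuch 2012) and the MCMP criterion (Trevizan, Teichteil-Königsbuch, and Thiébaux 2017) maximize the probability-to-goal first, so they give up no probability for any saving. A finite penalty for dead ends allows a trade, but does not limit the fraction of probability that is lost.

The GUBS criterion (Freire and Delgado 2017) allows a trade and limits the loss. Its optimal policies retain a fraction $\alpha$ of the maximum probability-to-goal, but they depend on the accumulated cost. Freire, Delgado, and Reis (2019) proved that, for exponential utilities, they become stationary after some cost $C_{max}$, and gave the exact algorithm eGUBS-VI. That algorithm stores one stationary policy for each multiple of the cost unit below $C_{max}$, and there can be exponentially many in the input size. Its authors single out this memory as a main drawback and test heuristics to reduce it. Similar counting policies arise for sums of rewards with different discount factors, where Bahmani et al. (2026) obtain polynomial time under a spacing assumption on the factors.

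The $\alpha$-MCMP criterion (Crispino, Freire, and Delgado 2023) instead imposes the fraction $\alpha$ as a constraint at the initial state. This gives a linear program, but a weaker promise: a policy may satisfy it and still abandon the goal after an unlucky outcome. GUBS never does so, because its bound holds again after every history (Theorem 1). We call this property *persistent goal priority*, and we ask whether it is compatible with small policies and an efficient exact algorithm.

It is. Among all policies with persistent goal priority, one of least expected cost has a simple form (Theorem 2). The states are ranked, the agent remembers only the smallest rank it has visited, and it follows a stationary policy attached to that rank. The ranks and policies are computed exactly in polynomial time, and the memory is optimal up to two modes (Theorem 4). For the cost conditioned on reaching the goal, we obtain an approximation scheme that keeps the guarantee exactly (Theorem 3). We do not compute GUBS-optimal policies. We keep their guarantee and optimize cost directly, using randomization.

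The closest earlier work concerns *participation constraints*, where a second party's expected future reward must be nonnegative after every history (Zhang, Cheng, and Conitzer 2022a). Zhang, Cheng, and Conitzer (2022b) give an exact polynomial-time algorithm for finite horizons and an additive approximation for discounted infinite horizons. They work backwards in time and use binary search over supporting lines to find where each state's constraint binds. We use that geometric view. The principle that the multiplier of such a constraint only rises along a history comes from contract theory (Harris and Holmström 1982; Thomas and Worrall 1988; Marcet and Marimon 2019).

The new difficulty is cycles, which make the binding points of different states depend on one another. We show that this dependence is acyclic when states are ordered by multiplier, and that the order can be found greedily without the numbers growing too long. The procedure resembles the largest-index-first computation of Gittins indices (Varaiya, Walrand, and Buyukkoc 1985). To our knowledge, it is the first exact polynomial-time algorithm for such constraints over an infinite horizon.

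## 2 Stochastic Shortest Path Problem

An SSP has finitely many states and actions, transition probabilities $P(s,a,s')$, costs $c(s,a)$, and a set of goals. Let $P_G^*(s)$ be the largest probability of reaching a goal from $s$. We merge the goals into one state $g$, and the states with $P_G^*=0$ into one dead end $d$. The remaining states are *live*. They form the set $\mathcal S$, and $n=|\mathcal S|$. A run stops when it reaches $g$ or $d$.

We assume that $c\ge0$, and that $c(s,a)>0$ whenever $a$ can lead to a live state. This covers positive costs and also allows a free give-up action. A policy with finite expected cost therefore stops almost surely. In statements about running time, all data are rational and $L$ is their total length in binary. Existence statements hold for real data.

Policies may be randomized and may depend on the history $h_t=\langle s_0,a_0,\dots,s_t\rangle$. For a policy $\pi$ and a history $h$ of positive probability, we write:

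- $P_G^\pi(h)$ for the conditional probability of reaching $g$; and
- $J^\pi(h)$ for the *expected cost* still to be paid before the run stops.

If $C$ is the total cost of a run, let $D^\pi(s)=\mathrm E^\pi_s[C\,\mathbf 1_{\text{goal}}]$. The *cost-to-goal* is $D^\pi(s)/P_G^\pi(s)$.

A *controller* is a policy with finitely many memory *modes*. The distribution of its action depends only on the current mode and state. Its next mode may depend on the current mode, the transition just made, and the random bits drawn in that step. A stationary policy is a controller with one mode. It is *proper* if it stops almost surely from every state.

The function $P_G^*$, and a deterministic stationary policy $\omega$ that attains it in all states, can be computed in polynomial time by linear programming (see Puterman 1994). The policy $\omega$ is proper, since it reaches $g$ with positive probability from every live state.

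### 2.1 The GUBS Criterion

GUBS assumes positive costs. It takes a bounded, strictly decreasing function $u$ and a constant $K_g>0$. A run that reaches the goal at cost $C$ has utility $u(C)+K_g$. Every other run is regarded as paying forever, and has utility $U_{min}=\inf u$. The agent maximizes expected utility. With $U_{max}=u(0)$, put

$$\alpha_{\rm GUBS}=\frac{K_g}{K_g+U_{max}-U_{min}}.$$

Freire and Delgado (2017) show that an optimal policy retains at least this fraction of $P_G^*$ at the initial state.

### 2.2 Stopped SSPs and a Price for the Goal

Give each live state a *floor* $b(s)\in[0,P_G^*(s)]$. Let $R\subseteq\mathcal S$ be a set of states with labels $j(t)\ge0$, and put $b(g)=1$ and $b(d)=j(g)=j(d)=0$.

The *stopped SSP* $\mathcal M_R$ ends on entering a state $t\in R\cup\{g,d\}$. The agent then pays $j(t)$ and is credited with success probability $b(t)$. For a stationary policy $\sigma$ that is proper in $\mathcal M_R$, let $J_R^\sigma(s)$ be its expected total payment and $P_R^\sigma(s)$ its expected credit.

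For a real *price* $\mu$, consider the equations

$$W(s)=\begin{cases} j(s)-\mu b(s), & s\in R\cup\{g,d\},\\[2pt] \min_a\big\{c(s,a)+\sum_{s'}P(s,a,s')W(s')\big\}, & s\in\mathcal S\setminus R.\end{cases}\tag{1}$$

An action is *tight* if it attains the minimum.

**Lemma 1 (Priced SSP).** *Equation 1 has a unique solution $W$, computable in time polynomial in the sizes of $\mathcal M_R$ and $\mu$. Moreover:*

1. *if a policy started at $s$ has finite expected cost and stops in $\mathcal M_R$ at time $\tau$, then*
$$W(s)\le \mathrm E\Big[\sum_{t<\tau}c_t+j(s_\tau)-\mu b(s_\tau)\Big];$$
2. *a stationary policy $\sigma$ is proper and satisfies $J_R^\sigma-\mu P_R^\sigma=W$ if and only if it uses only tight actions.*

*Proof.* The policy $\omega$ is proper. An improper stationary policy has a closed recurrent class of live states. All its actions there have positive cost, so its cost there is infinite. Under these two conditions, the Bellman equation has a unique solution (Bertsekas and Tsitsiklis 1991). It is the largest function satisfying the corresponding inequalities, so linear programming finds it.

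For item 1, sum the inequalities $W(s_t)\le \mathrm E[c_t+W(s_{t+1})\mid h_t]$ up to time $\tau$. This is valid because $W$ is bounded and $\tau$ is almost surely finite.

For item 2, suppose $\sigma$ uses only tight actions. Averaging Equation 1 over the stationary distribution of a closed class would give mean cost zero, which is impossible. So $\sigma$ is proper and the sum above is an equality. Conversely, a proper policy that uses a non-tight action at $s$ has a strict inequality at $s$. ∎

We call the policies in item 2 *$\mu$-optimal*.

## 3 Persistent Goal Priority

**Definition 1 (Safe Policy).** *A policy $\pi$ is $b$-safe from $s_0$ if $P_G^\pi(h)\ge b(s)$ for every history $h$ that starts at $s_0$, has positive probability, and ends in a live state $s$. It is $\alpha$-safe if this holds for $b=\alpha P_G^*$.*

The policy $\omega$ is $b$-safe for all floors. The next observation applies the argument of Freire and Delgado (2017) at an arbitrary history.

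**Theorem 1 (GUBS Is Persistent).** *Every policy that is GUBS-optimal from $s_0$ is $\alpha_{\rm GUBS}$-safe from $s_0$.*

*Proof.* Let $h$ be a history of positive probability that ends in $s$. Given $h$, the expected utility of $\pi$ exceeds $U_{min}$ by at most $(K_g+U_{max}-U_{min})P_G^\pi(h)$. Switching to $\omega$ at $h$ gives an excess of at least $K_gP_G^*(s)$. If $P_G^\pi(h)<\alpha_{\rm GUBS}P_G^*(s)$, the switch is a strict improvement. ∎

**Definition 2 (The Persistent Criterion).** *Given floors $b$ and an initial state $s_0$, minimize $J^\pi(s_0)$ over the policies that are $b$-safe from $s_0$. Optionally, also require $P_G^\pi(s_0)\ge p$ for a target $p\le P_G^*(s_0)$.*

Varying $p$ traces the trade-off between cost and probability among safe policies. There is one constraint for each history, so in general there are infinitely many. Nevertheless, the following controllers suffice.

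**Definition 3 (Rank Controller).** *A rank controller with $m$ modes consists of a map $\mathrm{rank}:\mathcal S\to\{1,\dots,m\}$ and stationary policies $\sigma_1,\dots,\sigma_m$, where $\sigma_i$ is defined on the states of rank at least $i$. Its mode is the smallest rank among the states visited so far, including the current one. In mode $i$ it follows $\sigma_i$.*

## 4 An Exact Algorithm for the Persistent Criterion

The algorithm keeps a set $R$ of *retired* states, initially empty. Each round has three phases:

1. lower the price as far as the floors of the unretired states allow;
2. find a policy that is optimal at this price, respects those floors, and meets one of them with equality; and
3. retire that state, labelling it with its expected cost under this policy.

### 4.1 Finding the Next Mode

Fix $R\ne\mathcal S$. A proper stationary policy $\sigma$ *meets the floors* if $P_R^\sigma\ge b$ on $\mathcal S\setminus R$. A price $\mu$ is *adequate* for $R$ if some $\mu$-optimal policy meets the floors.

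**Lemma 2 (Price Search).** *Suppose some price is adequate for $R$, as is always the case for $R=\emptyset$. Then there is a least adequate price $\mu^*\ge0$. In time polynomial in the size of $\mathcal M_R$, we can decide whether $\mu^*=0$ and find:*

- *if $\mu^*=0$, a deterministic $0$-optimal policy that meets the floors;*
- *if $\mu^*>0$, deterministic $\mu^*$-optimal policies $\sigma$ and $\sigma'$ that differ in one state, such that $\sigma$ meets the floors and $\sigma'$ does not.*

*Proof.* Restrict $\mathcal M_R$ to the actions that are tight at price $\mu$. All its stationary policies are then proper. A second linear program therefore gives a deterministic policy $\sigma_\mu$ that maximizes $P_R$ in every state among the $\mu$-optimal policies. The price $\mu$ is adequate exactly when $\sigma_\mu$ meets the floors, so adequacy can be tested in polynomial time.

Let $\sigma$ be $\mu$-optimal and $\sigma'$ be $\mu'$-optimal, with $\mu'>\mu$. Adding their two optimality inequalities gives $(\mu'-\mu)(P_R^{\sigma'}-P_R^\sigma)\ge0$ in every state. So any price above an adequate price is adequate.

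Call a price *critical* if it equals

$$\frac{J_R^\sigma(s)-J_R^{\sigma'}(s)}{P_R^\sigma(s)-P_R^{\sigma'}(s)}$$

for some state $s$ and deterministic proper policies $\sigma,\sigma'$, with nonzero denominator. On each open interval free of critical prices, the set of deterministic optimal policies is constant. By continuity, these policies remain optimal at the endpoints. It follows that $\mu^*$ exists, and that it is critical if it is positive.

Above all critical prices, an optimal policy has at least the credit of every deterministic proper policy. For $R=\emptyset$, comparison with $\omega$ shows that these prices are adequate.

By Cramer's rule, there is a polynomial bound $N$ such that all critical prices have absolute value less than $2^N$, and distinct ones are more than $2^{-N}$ apart. In particular, $2^N$ is adequate. If $0$ is adequate, return $\sigma_0$. Otherwise, $O(N)$ bisections give an inadequate price $\ell$ and an adequate price $r$ with $0<r-\ell<2^{-N}$. The only critical price in $[\ell,r]$ is $\mu^*$, so both $\sigma_\ell$ and $\sigma_r$ are $\mu^*$-optimal.

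Change $\sigma_r$ into $\sigma_\ell$ one state at a time. Every intermediate policy uses only actions that are tight at $\mu^*$, so it is $\mu^*$-optimal. The first policy meets the floors and the last does not. Some consecutive pair is therefore the required one. ∎

We next randomize in one state, as in problems with a single constraint (Beutler and Ross 1985).

**Lemma 3 (Binding Policy).** *Let $\sigma,\sigma'$ be as in the second case of Lemma 2, differing at $z$. There are a state $t\in\mathcal S\setminus R$ and a $\mu^*$-optimal policy $\bar\sigma$, randomizing only at $z$, such that $\bar\sigma$ meets the floors and $P_R^{\bar\sigma}(t)=b(t)$.*

*Proof.* Put

$$\kappa=\min_{s:\,P_R^{\sigma'}(s)<b(s)}\ \frac{P_R^\sigma(s)-b(s)}{P_R^\sigma(s)-P_R^{\sigma'}(s)}\in[0,1),$$

and let $t$ attain the minimum. Then $(1-\kappa)P_R^\sigma+\kappa P_R^{\sigma'}\ge b$, with equality at $t$.

Let $x$ and $x'$ be the probabilities, under $\sigma$ and $\sigma'$, that a run from $z$ stops without returning to $z$. Both are positive. Let $\bar\sigma$ choose $\sigma'(z)$ at $z$ with probability

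$$\theta=\frac{\kappa x}{\kappa x+(1-\kappa)x'},$$

and otherwise agree with $\sigma$. It uses only tight actions, so it is $\mu^*$-optimal.

Let $y$ and $y'$ be the expected credits collected from $z$ until the run returns or stops. Then

$$P_R^{\bar\sigma}(z)=\frac{(1-\theta)y+\theta y'}{(1-\theta)x+\theta x'}=(1-\kappa)\frac yx+\kappa\frac{y'}{x'}.$$

Here $y/x=P_R^\sigma(z)$ and $y'/x'=P_R^{\sigma'}(z)$. At any other state, the value is the same affine function of the value at $z$ for all three policies. The same argument applies to payments, so

$$P_R^{\bar\sigma}=(1-\kappa)P_R^\sigma+\kappa P_R^{\sigma'},\qquad J_R^{\bar\sigma}=(1-\kappa)J_R^\sigma+\kappa J_R^{\sigma'}.\tag{2}$$

The first identity proves the lemma. ∎

### 4.2 The RANK Algorithm

**Algorithm 1** RANK.

1. **Input:** an SSP and floors $b$.
2. **Initialize:** $R\leftarrow\emptyset$ and $i\leftarrow0$.
3. **While** $R\ne\mathcal S$:
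   - Set $i\leftarrow i+1$ and $R_i\leftarrow R$. Let $\mu_i$ be the least nonnegative adequate price for $R_i$.
   - **If** $\mu_i=0$: take $\sigma_i$ from Lemma 2, give rank $i$ to all of $\mathcal S\setminus R$, and leave the loop.
   - **Otherwise:** take $\sigma_i$ and $t_i$ from Lemma 3. Set $\mathrm{rank}(t_i)\leftarrow i$, $j(t_i)\leftarrow J_{R_i}^{\sigma_i}(t_i)$, and $R\leftarrow R\cup\{t_i\}$.
4. **Return** the ranks and $\sigma_1,\dots,\sigma_i$.

The price $\mu_i$ is the cost that the agent will pay, in mode $i$, for a unit of goal probability. Visiting a state of smaller rank commits the agent to a price at least as high for the rest of the run.

### 4.3 Theoretical Results about RANK Optimality

**Theorem 2 (Exact Optimal Policy).** *For any SSP as in Section 2 and any floors $0\le b\le P_G^*$, RANK runs in time polynomial in $L$ and returns a rank controller with at most $n$ modes. From every live state, this controller is $b$-safe and has the least expected cost among all $b$-safe policies. Each mode randomizes in at most one state, between two actions.*

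*With an initial state $s_0$ and an additional target $p\le P_G^*(s_0)$, an optimal controller with at most $n+1$ modes can be computed in polynomial time.*

*Proof.* Let $W_i$ solve Equation 1 for $R_i$ and $\mu_i$.

*Step 1: the rounds are well defined and the prices do not increase.* Lemma 2 applies in the first round. Suppose round $i$ retires $t_i$. Since $\sigma_i$ is $\mu_i$-optimal and $P_{R_i}^{\sigma_i}(t_i)=b(t_i)$,

$$W_i(t_i)=j(t_i)-\mu_ib(t_i).\tag{3}$$

Thus $W_i$ also solves Equation 1 for $R_i\cup\{t_i\}$ at price $\mu_i$, and $\sigma_i$ remains $\mu_i$-optimal there. Its credits are unchanged, because stopping at $t_i$ yields exactly the credit that continuing did. So $\mu_i$ is adequate in the next round, if there is one, and $\mu_{i+1}\le\mu_i$. Every round ranks at least one state, so there are at most $n$ rounds.

*Step 2: the controller is safe.* We claim that, in mode $i$ at a state $s\in\mathcal S\setminus R_i$, its goal probability is $P_{R_i}^{\sigma_i}(s)$ and its expected cost is $J_{R_i}^{\sigma_i}(s)$. Use induction on $i$. The controller follows $\sigma_i$ until it reaches $g$, $d$, or some $t_l$ with $l<i$. At $t_l$ it enters mode $l$. By induction, its goal probability from there is $b(t_l)$ and its expected cost is $j(t_l)$. These are the terminal values of $\mathcal M_{R_i}$, which proves the claim. Each $\sigma_i$ meets the floors, so the controller is $b$-safe.

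*Step 3: no safe policy is cheaper.* We show by induction on $i$ that every policy $\pi$ with finite expected cost that is $b$-safe from $s\in\mathcal S\setminus R_i$ satisfies

$$J^\pi(s)-\mu_iP_G^\pi(s)\ge W_i(s).\tag{4}$$

Let $h$ be a history of positive probability that ends at some $t_l$ with $l<i$. The continuation of $\pi$ after $h$ is $b$-safe from $t_l$ and has finite expected cost. The induction hypothesis and Equation 3 give

$$J^\pi(h)-\mu_l\big(P_G^\pi(h)-b(t_l)\big)\ge j(t_l).$$

The difference in parentheses is nonnegative by safety, and $\mu_i\le\mu_l$. So the inequality remains true with $\mu_i$ in place of $\mu_l$:

$$J^\pi(h)-\mu_iP_G^\pi(h)\ge j(t_l)-\mu_ib(t_l).$$

Let $\tau$ be the first time in $R_i\cup\{g,d\}$. Conditioning on $h_\tau$, we obtain

$$J^\pi(s)-\mu_iP_G^\pi(s)\ge\mathrm E\Big[\sum_{t<\tau}c_t+j(s_\tau)-\mu_ib(s_\tau)\Big].$$

By Lemma 1, the right side is at least $W_i(s)$. This proves Equation 4.

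Now let $s$ have rank $i$. Either $\mu_i=0$ or $s=t_i$, and in both cases $W_i(s)+\mu_ib(s)=J_{R_i}^{\sigma_i}(s)$. Hence

$$J^\pi(s)\ \ge\ J^\pi(s)-\mu_i\big(P_G^\pi(s)-b(s)\big)\ \ge\ J_{R_i}^{\sigma_i}(s).$$

By Step 2, the last quantity is the controller's expected cost from $s$.

*Step 4: the running time is polynomial.* Each round takes time polynomial in $L$ and in the length of the current labels. We must check that these lengths do not compound from round to round.

For a deterministic proper policy $\sigma$ of $\mathcal M_{R_i}$, let $P_\sigma$ be its transition matrix on $\mathcal S\setminus R_i$. The entries of $(I-P_\sigma)^{-1}$ have $L^{O(1)}$ bits and share a denominator of that length. The quantities $P_{R_i}^\sigma$, $x$, $x'$, $\kappa$ and $\theta$ in Lemma 3 are computed from these inverses, the transition probabilities and the floors. Their formulas *do not involve the labels*, so they have $L^{O(1)}$ bits in every round. By Equation 2,

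$$j(t_i)=a_0+\sum_{l<i}a_l\,j(t_l),$$

where the coefficients have $L^{O(1)}$ bits and share a denominator of that length, uniformly in $i$. Also, $a_l\ge0$ and $\sum_{l\ge1}a_l\le1$. After $i$ rounds, the labels therefore share a denominator of $iL^{O(1)}$ bits and are at most $i\,2^{L^{O(1)}}$. Their lengths stay polynomial.

Finally, to impose a target, add a new initial state with floor $p$ and one action, of cost $1$, that leads to $s_0$. Apply the result to this SSP with $n+1$ live states. ∎

**Corollary 1 (Replacing a GUBS Policy).** *Let $\sigma$ be GUBS-optimal from $s_0$, for any $u$ and $K_g$. There is an $\alpha_{\rm GUBS}$-safe controller $\pi$ with at most $n+1$ modes such that $P_G^\pi(s_0)\ge P_G^\sigma(s_0)$ and $J^\pi(s_0)\le J^\sigma(s_0)$.*

*Proof.* Take $p=P_G^\sigma(s_0)$ in Theorem 2. The policy $\sigma$ is feasible by Theorem 1. ∎

The controller $\pi$ need not have the same GUBS utility as $\sigma$.

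**Corollary 2 (Participation Constraints).** *Consider a finite MDP with an initial state, rational rewards $r_1,r_2$, and a common rational discount factor $\gamma\in(0,1)$, all given in binary. Maximize the expected discounted sum of $r_1$, subject to the expected discounted future sum of $r_2$ being nonnegative after every history of positive probability. In polynomial time, one can decide feasibility and compute an exactly optimal controller with at most as many modes as states.*

*Proof.* Choose $B>\max(|r_1|,|r_2|)$. Multiply all transition probabilities by $\gamma$. Send probability $(1-\gamma)\big(\frac12+\frac{r_2(s,a)}{2B}\big)$ to $g$ and the remainder to $d$. Set $c=B-r_1$. If $V_1,V_2$ are the discounted values after a history, then

$$J=\frac B{1-\gamma}-V_1,\qquad P_G=\frac12+\frac{(1-\gamma)V_2}{2B}.$$

So the constraint is $b$-safety with $b=\frac12$.

Repeatedly delete any state that has no actions or has $P_G^*<\frac12$, together with all actions that can lead to it, and recompute $P_G^*$. By induction, no safe policy visits a deleted state. If the initial state is deleted, the problem is infeasible. Otherwise, Theorem 2 applies to what remains. ∎

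### 4.4 An Approximation Scheme for Cost-to-Goal

Cost-to-goal counts only successful runs, so it is not an additive cost. In this section costs are positive and $\alpha\in(0,1]$. We omit the initial state $s_0$ from the notation.

Let $\hat c(s,a)=c(s,a)\sum_{s'}P(s,a,s')P_G^*(s')$, and let $\hat J^\pi$ be the expected total of $\hat c$. Since $D^\pi=\mathrm E\sum_tc_tP_G^\pi(h_{t+1})$, every $\alpha$-safe policy satisfies

$$\alpha\hat J^\pi\le D^\pi\le\hat J^\pi.\tag{5}$$

Running RANK with cost $\hat c$ thus minimizes $D$ within a factor $1/\alpha$, using at most $n+1$ modes. We can come arbitrarily close to the optimum by adding an approximate counter in the style of Morris (1978).

**Theorem 3 (Cost-to-Goal).** *Let costs be positive, $\alpha,\epsilon\in(0,1]$, and $\alpha P_G^*(s_0)\le p\le P_G^*(s_0)$. In time polynomial in $L$, $1/\alpha$ and $1/\epsilon$, one can compute an $\alpha$-safe controller $\pi$ with $P_G^\pi\ge p$ such that*

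$$D^\pi\le(1+\epsilon)D^\sigma$$

*for every $\alpha$-safe policy $\sigma$ with $P_G^\sigma\ge p$. Within the same time bound, the least cost-to-goal among all $\alpha$-safe policies can be attained up to a factor $1+\epsilon$.*

*Proof.* Put $\rho=\epsilon/4$, $\eta=\alpha\rho^2$, $\delta=\alpha\rho$ and $k=\lceil10/(\alpha\rho)\rceil$. Let $c_{min}$ and $c_{max}$ be the smallest and largest action costs, and define

$$\Lambda_0=\max\Big\{c_{max},\ \max_s\frac{D^\omega(s)}{P_G^*(s)}\Big\},\qquad\Lambda_l=2^l\Lambda_0.$$

*The counter.* It starts at $X_0=0$ and takes values in the grid $\{0\}\cup\{c_{min}(1+\eta)^i:i\ge0\}$. After a cost $c_t$, round $X_t+c_t$ randomly to one of its two neighbouring grid points, without bias and independently of the next state. The result is $X_{t+1}$. The counter never decreases.

*The auxiliary SSP.* Its live states are the pairs $(s,x)$ with $x\le4\Lambda_k$ on the grid. There are polynomially many. It has two kinds of action:

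- If $x\le\Lambda_k$, each original action $a$ is available. It updates the state and the counter, and costs $(x+c(s,a))P(s,a,g)+\delta\hat c(s,a)$.
- The action *finish* is always available. It leads to $g$ with probability $P_G^*(s)$ and otherwise to $d$. It costs $xP_G^*(s)+D^\omega(s)$.

The cost assumption of Section 2 holds, and the maximum goal probability at $(s,x)$ is $P_G^*(s)$. Apply Theorem 2 with floors $\alpha P_G^*(s)$ and target $p$. Let $J'$ be the optimal cost.

Obtain $\pi$ by keeping the counter in memory and executing *finish* as a permanent switch to $\omega$. Its goal probability after any original history is an average of probabilities that meet the floor. So $\pi$ is $\alpha$-safe, and $P_G^\pi\ge p$.

*An upper bound on $J'$.* Let $\sigma$ be feasible with $D^\sigma<\infty$. Run the counter beside $\sigma$ on the whole grid, and let $X_{end}$ be its value at the goal. The policy ignores the counter, so $\mathrm E[X_{end}\mathbf 1_{\text{goal}}]=D^\sigma$.

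For $1\le l\le k$, let $\sigma^l$ follow $\sigma$, but finish as soon as the counter exceeds $\Lambda_l$. Finishing can only raise goal probabilities, so $\sigma^l$ is feasible in the auxiliary SSP. By Equation 5, its original actions cost at most $D^\sigma+\delta\hat J^\sigma\le(1+\rho)D^\sigma$ in expectation.

When it finishes, $X_t\le(1+\eta)(\Lambda_l+c_{max})\le4\Lambda_l$. The cost of finishing is then at most $5\Lambda_lP_G^*(s_t)\le(5/\alpha)\Lambda_lP_G^\sigma(h_t)$. Its expectation is at most

$$\frac5\alpha\,\Lambda_l\Pr\nolimits^\sigma(\text{goal and }X_{end}>\Lambda_l).$$

Since $\sum_l\Lambda_l\mathbf 1[X_{end}>\Lambda_l]\le2X_{end}$, for some $l$ this is at most $10D^\sigma/(\alpha k)\le\rho D^\sigma$. Hence

$$J'\le(1+2\rho)D^\sigma.\tag{6}$$

*A lower bound on $J'$.* The computed controller sees the counter, so we must bound how much it can exploit rounding errors. Let $T$ be the time at which it reaches $g$ or $d$, or chooses to finish. This time is almost surely finite. Write $C_t=\sum_{i<t}c_i$ and $Z_t=P_G^*(s_t)$, and put

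$$B=\mathrm E[C_TZ_T],\qquad H=\mathrm E\sum_{t<T}c_tZ_{t+1},\qquad F=\mathrm E[D^\omega(s_T)\mathbf 1_{\text{finish}}].$$

Then $D^\pi=B+F$ and $J'=\mathrm E[X_TZ_T]+F+\delta H$. As in Equation 5, safety gives $\alpha H\le B\le H<\infty$.

Let $f(y)=\max(y,0)^2$ and $\phi_t=f(C_t-X_t)/C_t$, with $\phi_0=0$. Condition on the past and on the choice of an original action at time $t$. Let $x^-$ be the largest grid point not exceeding $X_t+c_t$.

If $x^-\ge C_{t+1}$, then $\phi_{t+1}=0$. Otherwise, since $x^-\ge X_t$, the rounding variance is at most $c_t\eta x^-\le\eta c_tC_{t+1}$. The conditional mean of $C_{t+1}-X_{t+1}$ is $C_t-X_t$, and $f(y+e)\le f(y)+f'(y)e+e^2$. In both cases, the conditional mean of $\phi_{t+1}$ is at most $\phi_t+\eta c_t$.

The rounding is conditionally independent of $Z_{t+1}$, whose conditional mean is at most $Z_t$. Summing over $t$ and applying Fatou's lemma gives

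$$\mathrm E[\phi_TZ_T]\le\eta H\le\rho^2B.$$

By the Cauchy–Schwarz inequality,

$$\mathrm E[\max(C_T-X_T,0)Z_T]\le\sqrt{\mathrm E[\phi_TZ_T]\,B}\le\rho B.$$

Therefore $J'\ge(1-\rho)D^\pi$. With Equation 6, this gives

$$D^\pi\le\frac{1+2\rho}{1-\rho}D^\sigma\le(1+\epsilon)D^\sigma.$$

For the last assertion, try each target $p=\alpha P_G^*(s_0)(1+\epsilon)^i\le P_G^*(s_0)$, and keep the controller with the least cost-to-goal. Any $\alpha$-safe $\sigma$ has $p\le P_G^\sigma<(1+\epsilon)p$ for one of these targets. For that target, $D^\pi/P_G^\pi\le(1+\epsilon)^2D^\sigma/P_G^\sigma$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ∎

## 5 Worst-Case Problems

Two families of problems show that the memory used by RANK cannot be avoided. In both, $P_G^*(s)=1$ at every live state and $M\ge2$ is a large integer.

### 5.1 Hub Problem

**Theorem 4 (Memory Lower Bound).** *For every $\alpha\in(0,1)$, $n\ge3$ and $F\ge1$, there is an SSP with $n$ live states in which every $\alpha$-safe controller with expected cost at most $F$ times the optimum has at least $n-2$ modes.*

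*Proof.* Let $k=n-2$, $\xi=(1-\alpha)/k$ and $q_i=\alpha+i\xi$. The live states are $s_0$, entries $e_1,\dots,e_k$, and a hub.

- At $s_0$, the only action costs $1$. It leads to $e_i$ with probability $M^{-i}$, and otherwise to $g$.
- At $e_i$, action *direct* costs $M^{k+1}$ and reaches $g$. Action *via* costs $1$ and reaches the hub with probability $\alpha/q_i$, and otherwise $d$.
- At the hub, action $l\in\{1,\dots,k\}$ costs $M^l$. It reaches $g$ with probability $q_l$, and otherwise $d$.

Choosing *via* at $e_i$ and then action $i$ is $\alpha$-safe and has expected cost at most $k+2$.

Take an $\alpha$-safe controller with expected cost at most $F(k+2)$, and condition on reaching $e_i$. Its conditional expected cost is at most $F(k+2)M^i$. So the probability that it uses *direct*, or a hub action above $i$, is at most $\zeta=F(k+2)/M$.

Let $y$ be the probability that it uses a hub action below $i$. Its goal probability is at most $\zeta+\alpha-y\xi$, so safety gives $y\le\zeta/\xi$. It reaches the hub with probability at least $(1-\zeta)\alpha$. For large $M$, it therefore chooses action $i$ with probability greater than $1/2$, given that it reaches the hub from $e_i$.

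Thus, for each $i$, some mode chooses action $i$ at the hub with probability greater than $1/2$. These $k$ modes are distinct. ∎

### 5.2 Ladder Problem

Weakening the guarantee does not rescue stationary policies.

**Theorem 5 (Stationary Policies).** *Let $0<\beta\le\alpha<1$. There are SSPs, with a number of states depending only on $\alpha$ and $\beta$, in which the best $\beta$-safe stationary policy is more expensive than the best $\alpha$-safe policy by an arbitrarily large factor.*

*Proof.* Let $k=\lceil2\ln(1/\beta)/(1-\alpha)\rceil$ and $v_0=g$. At $s_0$, the only action costs $1/M$. It leads to $v_i$ with probability $M^{-i}$, for $1\le i\le k$, and otherwise to $g$. At $v_i$, action *walk* costs $M^i$ and reaches $v_{i-1}$. Action *jump* costs $1$ and reaches $v_{i-1}$ with probability $\alpha$, and otherwise $d$.

Jumping at the first opportunity and walking afterwards is $\alpha$-safe. It costs at most $2M^{i-1}$ from $v_i$, and hence at most $(2k+1)/M$ from $s_0$.

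Suppose a stationary policy jumps at $v_i$ with probability $x_i$. Safety at $v_k$ requires

$$\beta\le\prod_i\big(1-(1-\alpha)x_i\big)\le e^{-(1-\alpha)\sum_ix_i},$$

so $\sum_ix_i\le k/2$. Its expected cost is at least $\sum_iM^{-i}(1-x_i)M^i\ge k/2$. The ratio is at least $M/6$. ∎

## 6 Conclusion

The probability guarantee of GUBS can be kept after every history without a table indexed by accumulated cost. Under that guarantee, the least expected cost is attained by a controller that remembers one rank and is computable exactly in polynomial time. Its memory is optimal up to two modes. The same algorithm gives an approximation scheme for cost-to-goal and an exact solution to infinite-horizon participation constraints with a common discount factor.

We have not settled the exact complexity of minimizing cost-to-goal under the guarantee. Our proof also uses a single price, so it does not cover several simultaneous persistent constraints. Finally, we report no experiments. Since each round of RANK solves ordinary SSPs, combining it with heuristic search is a natural next step.
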